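\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\mar}{mar}
\newcommand{\jj}{\mathrm{j}}
\allowdisplaybreaks

\title{\LARGE On size-independent stability margin of double-integrator formations with unequal position and velocity asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a platoon of $N$ double integrators that use relative position and velocity feedback from their nearest neighbors, with positive gains. Hao and Barooah proved that the stability margin is bounded away from zero uniformly in $N$ when the front-back asymmetry $\epsilon>0$ of the position gains equals the asymmetry $\delta$ of the velocity gains. They left the unequal case open. For identical vehicles with nominal gains $k_0,b_0$, we prove that a size-independent margin exists if and only if $0<\epsilon<2\delta(1+b_0^2\delta^2/k_0)/(1+\delta^2)$. For every $\epsilon>0$ we also obtain the exact limit of the margin from one quadratic and one quartic polynomial. This disproves a conjecture of Herman, Knorn and Ahl\'en that long platoons are unstable whenever $\epsilon>\delta$. We then let all four gains vary from vehicle to vehicle, each back gain being at most $1-\vartheta$ times the corresponding front gain. An explicit damping condition of order $\vartheta^{-3}$ gives a size-independent margin, and the exponent $3$ cannot be lowered. The threshold also extends to slowly varying gains, as a sufficient condition, and to $D$-dimensional lattices with unequal masses and positive asymmetry along one axis.
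\end{abstract}

\section{Introduction}
This paper concerns large formations of vehicles that must keep fixed gaps while following a reference moving at constant velocity. Each vehicle is a double integrator and measures only its position and velocity relative to its nearest neighbors. The asymptotic rate at which errors die out is the stability margin of the closed loop. We ask which gains keep this rate away from zero as the number $N$ of vehicles grows.

When the front and back neighbors are weighted equally, the margin of a platoon is $O(1/N^2)$ \cite{BMH,HB10}. Hao and Barooah \cite{HB12} showed that a fixed bias toward the front neighbor removes this decay, both for platoons and for lattices; see also \cite{TVS}. With relative velocity feedback, their theorem requires the position asymmetry $\epsilon$ and the velocity asymmetry $\delta$ to be equal. Later extensions cover weights that vary along the platoon \cite{HMHS15}, dynamic controllers \cite{HMHS17} and third-order vehicles \cite{Zheng}. They keep the assumption that a single Laplacian describes all the couplings, so that the closed loop splits into independent modes.

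If $\epsilon\ne\delta$, the position and velocity Laplacians do not commute, and this splitting is lost. Hao and Barooah list the margin under unequal asymmetry, and under position asymmetry alone, as open problems \cite[after Theorem~3]{HB10}. Much of the work on different Laplacians concerns symmetric position gains, or uses a ring as a proxy for the platoon \cite{CHV,HMV,LV}. The closest earlier work is by Herman, Knorn and Ahl\'en \cite{HKA}. They proved stability for each $N$ when $0<\epsilon\le\delta$ and $\epsilon<1$, without a uniform margin. They conjectured that all sufficiently long platoons are unstable when $\epsilon>\delta$.

In this paper we settle the two open problems, in the sense of finding all homogeneous positive gains that give a size-independent margin, together with the limit of the margin whenever $\epsilon>0$. The admissible region contains pairs with $\epsilon>\delta$, so the conjecture is false. For the unit nominal gains used in \cite{HKA}, the boundary is $\epsilon=2\delta$. Unequal asymmetry is also useful in design: at fixed nominal gains it makes the margin linear in $\epsilon$, whereas equal asymmetry makes it quadratic. We then prove uniform bounds for platoons in which every vehicle has its own four gains, with no proportionality among them. These bounds assume either sufficient damping or slow variation of the gains.

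Our results are about eigenvalues. A uniform margin does not imply uniformly bounded transients, and position asymmetry is known to be harmful to string stability \cite{TVS,HMHS15,HKA}. We make no claim about disturbance amplification. We also leave aside the absolute velocity feedback treated in \cite{HB12}, since it has no velocity asymmetry.

Section~\ref{sec:problem} formulates the platoon problem and states the results. Section~\ref{sec:platoon} contains the analysis and some examples. Lattices are treated in Section~\ref{sec:lattice}, and Section~\ref{sec:summary} is a summary. The proof for slowly varying gains is in the appendix.

\section{Problem statement and results for the 1-D platoon}\label{sec:problem}
\subsection{Problem statement}
Let $p_i$ be the deviation of vehicle $i\in\{1,\dots,N\}$ from its desired trajectory, and let $p_0\equiv0$ represent the reference vehicle. The closed loop is
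\begin{equation}\label{eq:loop}
\ddot p_i=-k_i^f(p_i-p_{i-1})-b_i^f(\dot p_i-\dot p_{i-1})
-k_i^b(p_i-p_{i+1})-b_i^b(\dot p_i-\dot p_{i+1}),
\end{equation}
with the last two terms omitted for $i=N$. All gains are positive throughout the paper. Vehicle masses can be absorbed into the gains.

Put $F_i(s)=k_i^f+b_i^fs$ and $B_i(s)=k_i^b+b_i^bs$. The characteristic polynomial of \eqref{eq:loop} is $\chi_N(s)=\det T(s)$, where $T$ is the $N\times N$ tridiagonal matrix with
\begin{equation}\label{eq:T}
\begin{gathered}
T_{i,i-1}=-F_i,\qquad T_{i,i+1}=-B_i,\\
T_{ii}=s^2+F_i+B_i\quad(i<N),\qquad T_{NN}=s^2+F_N .
\end{gathered}
\end{equation}

\begin{definition}
For a nonconstant polynomial $X$, let $\mar(X)=-\max\{\Re s:X(s)=0\}$. The \emph{stability margin} of the platoon is $S_N=\mar(\chi_N)$. It is \emph{size-independent} if $\inf_NS_N>0$.
\end{definition}

For a stable platoon this is the margin of \cite{HB12}. A negative value means that there is an exponentially growing mode.

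The \emph{homogeneous} platoon has the gains
\begin{equation}\label{eq:gains}
\begin{aligned}
k_i^f=k^f&=(1+\epsilon)k_0,&\qquad k_i^b=k^b&=(1-\epsilon)k_0,\\
b_i^f=b^f&=(1+\delta)b_0,& b_i^b=b^b&=(1-\delta)b_0,
\end{aligned}
\end{equation}
where $k_0,b_0>0$ and $\epsilon,\delta\in(-1,1)$. Any four positive gains can be written uniquely in this form. For comparison we record the closest known results, none of which is used in our proofs.

\begin{proposition}\label{prop:known}
The following hold for \eqref{eq:loop}.
\begin{enumerate}
\item \cite[Theorem~1]{HB12} With the gains \eqref{eq:gains} and $\delta=\epsilon>0$, we have $S_N\ge\min\{b_0(1-\sqrt{1-\epsilon^2}),\,k_0/b_0\}$.
\item \cite[Theorem~8]{HKA} With the gains \eqref{eq:gains} and $0<\epsilon\le\delta$, we have $S_N>0$ for each $N$.
\item \cite[Theorem~1]{HMHS15} Let $F_i=w_i(k_0+b_0s)$ and $B_i=\rho_iF_i$, with constants $w_i\ge1$ and $\rho_i\le\rho<1$. Then the eigenvalues of the common grounded Laplacian are real and at least $(1-\rho)^2/(2+2\rho)$. Hence the margin is size-independent.
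\end{enumerate}
\end{proposition}

\subsection{Main results}
For the gains \eqref{eq:gains}, define
\begin{gather}
Q(s)=s^2+2b_0s+2k_0,\qquad
P(s)=s^4+4s^2(k_0+b_0s)+4(k_0\epsilon+b_0\delta s)^2,\\
S_\infty=\min\{\mar(Q),\mar(P)\},\qquad
\epsilon_c=\frac{2\delta}{1+\delta^2}\Big(1+\frac{b_0^2\delta^2}{k_0}\Big).\label{eq:ec}
\end{gather}
When $\epsilon,\delta>0$, define also
\begin{equation}\label{eq:gamma}
\gamma=\frac{k_0}{b_0}\min\Big\{\frac{\epsilon}{\delta},\frac{1-\epsilon}{1-\delta}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the homogeneous platoon with $k_0,b_0>0$ and $\epsilon,\delta\in(-1,1)$.
\begin{enumerate}
\item The stability margin is size-independent if and only if
\begin{equation}\label{eq:criterion}
0<\epsilon<\epsilon_c .
\end{equation}
\item If $\epsilon>0$, then $\lim_{N\to\infty}S_N=S_\infty$. If moreover $\epsilon>\epsilon_c$, then $S_\infty<0$, so all sufficiently long platoons are unstable.
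\item If $\epsilon,\delta>0$, then $S_N\ge\min\{S_\infty,\gamma\}$ for every $N$. In particular, $\inf_NS_N=S_\infty$ whenever $S_\infty\le\gamma$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:linear}
Fix $k_0,b_0>0$ and $\delta\in(0,1)$. As $\epsilon\downarrow0$, the homogeneous platoon satisfies
\[
\inf_NS_N=\frac{k_0b_0\delta}{k_0+b_0^2\delta^2}\,\epsilon+o(\epsilon).
\]
\end{corollary}

\begin{remark}\label{rem:compare}
(1) Theorem~\ref{thm:main} contains part 1 of Proposition~\ref{prop:known}. Indeed, if $\delta=\epsilon>0$, then $\gamma=k_0/b_0$, and $QP$ is the product of the quadratics $s^2+\lambda(b_0s+k_0)$ with $\lambda=2$ and $\lambda=2\pm2\sqrt{1-\epsilon^2}$. Each has margin at least $\min\{b_0\lambda/2,k_0/b_0\}$. For small $\epsilon$ the factorization gives $\inf_NS_N=b_0(1-\sqrt{1-\epsilon^2})\sim b_0\epsilon^2/2$, which is an order smaller than the margin in Corollary~\ref{cor:linear}.

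(2) For $\delta\in(0,1)$ we have $\epsilon_c>2\delta/(1+\delta^2)>\delta$. So the margin in part 2 of Proposition~\ref{prop:known} is always uniform, and the condition $\epsilon\le\delta$ is not necessary. Conjecture~12 of \cite{HKA}, where $\epsilon$ and $\delta$ are called $h_\Delta$ and $h_{\rm p}$, asserts that long platoons are unstable for every $\epsilon>\delta$. It fails throughout $\delta<\epsilon<\min\{1,\epsilon_c\}$. For $k_0=b_0=1$, \eqref{eq:ec} reduces to $\epsilon_c=2\delta$.

(3) If $\delta=0$, then $\epsilon_c=0$. Thus any front bias in the position gains alone destabilizes long platoons.
\end{remark}

The next theorem allows the gains to change arbitrarily from one vehicle to the next.

\begin{theorem}\label{thm:hetero}
Let $\vartheta\in(0,1)$ and $\alpha_i=k_i^f/b_i^f$. Suppose that
\begin{gather}
k_i^b\le(1-\vartheta)k_i^f,\qquad b_i^b\le(1-\vartheta)b_i^f\qquad(i<N),\label{eq:bias}\\
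\min_ib_i^f\ge64\,\vartheta^{-3}\max_i\alpha_i .\label{eq:damping}
\end{gather}
Then, whatever the value of $N$,
\[
S_N>\frac{\vartheta}{2}\min_i\alpha_i .
\]
If $64$ is replaced by a positive constant $C<2$, then for every sufficiently small $\vartheta$ there are unstable platoons satisfying \eqref{eq:bias} and \eqref{eq:damping}. In particular, the exponent $3$ cannot be lowered.
\end{theorem}

Multiplying all velocity gains by $\Lambda$ preserves \eqref{eq:bias} and multiplies the ratio of the two sides of \eqref{eq:damping} by $\Lambda^2$. Hence, for any compact set of vehicle types satisfying \eqref{eq:bias}, one common increase of the velocity gains gives a margin that is uniform over all lengths and all orderings.

Without extra damping, it is not enough that each vehicle satisfies \eqref{eq:criterion}; see Section~\ref{sec:examples}. It is enough if adjacent vehicles are similar. Write $h_i=(k_i^f,k_i^b,b_i^f,b_i^b)$, assigning unused back gains to vehicle $N$.

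\begin{theorem}\label{thm:slow}
Let $\mathcal K\subset(0,\infty)^4$ be a compact set of gain vectors, each satisfying \eqref{eq:criterion}, and let $0<\sigma_0<\min_{\mathcal K}\min\{S_\infty,\gamma\}$. There is $\eta>0$, depending only on $\mathcal K$ and $\sigma_0$, such that $S_N>\sigma_0$ for every platoon with all $h_i\in\mathcal K$ and all $\|h_{i+1}-h_i\|\le\eta$.
\end{theorem}

In particular, every design satisfying \eqref{eq:criterion} tolerates independent errors in all gains of all vehicles, with a tolerance that does not shrink with $N$.

\section{Stability margin of the 1-D platoon}\label{sec:platoon}
The matrix \eqref{eq:T} is strictly diagonally dominant for large $|s|$. All roots of $\chi_N$ therefore lie in a disc $|s|\le R_0$, where $R_0$ depends only on an upper bound for the gains.

\subsection{Homogeneous gains}
Here we drop the index from $F_i$ and $B_i$. Then $Q=s^2+F+B$ and $P=Q^2-4FB$. Define
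\[
P_t=Q^2-4tFB,\qquad \Gamma=\{s\in\mathbb C:P_t(s)=0\text{ for some }t\in[0,1]\}.
\]
The set $\Gamma$ is compact. We first find its largest real part, then bound the eigenvalues for each $N$, and finally relate the eigenvalues to $\Gamma$ as $N\to\infty$.

For a real number $\sigma$, write
\begin{equation}\label{eq:shift}
Q(z-\sigma)=z^2+a_1z+a_0,\qquad (FB)(z-\sigma)=c_2z^2+2c_1z+c_0 .
\end{equation}
Here $c_2=b^fb^b>0$ and $c_0=F(-\sigma)B(-\sigma)$. Since $FB$ has real roots, $c_1^2\ge c_0c_2$. The condition $\sigma<\mar(Q)$ is equivalent to $a_0,a_1>0$. When it holds, put
\[
q=\frac{4c_1}{a_1},\qquad H(t)=(a_1^2-4tc_2)(a_0-tq)+4tc_0-t^2q^2 .
\]

\begin{lemma}\label{lem:hurwitz}
Let $\sigma<\mar(Q)$ and $t\in[0,1]$. Then $\sigma<\mar(P_t)$ if and only if
\begin{equation}\label{eq:RH}
a_0-tq>0,\qquad a_0^2-4tc_0>0,\qquad H(t)>0 .
\end{equation}
Moreover, $\max_{s\in\Gamma}\Re s=-S_\infty$.
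\end{lemma}

\begin{proof}
We have $P_t(z-\sigma)=z^4+e_3z^3+e_2z^2+e_1z+e_0$, with
\[
e_3=2a_1,\quad e_2=a_1^2+2a_0-4tc_2,\quad e_1=2a_1(a_0-tq),\quad e_0=a_0^2-4tc_0 .
\]
By the Routh--Hurwitz criterion, all roots lie in $\Re z<0$ if and only if $e_3,e_1,e_0>0$ and $e_3e_2e_1-e_1^2-e_3^2e_0>0$. The last expression equals $e_3^2H(t)$, which gives \eqref{eq:RH}.

The set $\Gamma$ contains the roots of $Q$ and $P$, so $\max_\Gamma\Re s\ge-S_\infty$. For the reverse inequality, let $\sigma<S_\infty$. Then \eqref{eq:RH} holds at $t=0$ and $t=1$, and we must verify it on $(0,1)$. The first two expressions are affine in $t$, so only $H$ needs attention.

If $q\le0$, the coefficient $q(4c_2-q)$ of $t^2$ in $H$ is nonpositive. Then $H$ is concave, and hence positive on $[0,1]$.

Let $q>0$. We claim that $a_1^2>4c_2$. Otherwise $H(1)>0$ forces $4c_0>q^2$. Then $c_0>0$ and $a_1^2c_0>4c_1^2\ge4c_0c_2$, a contradiction. Thus $a_1^2-4tc_2$ and $a_0-tq$ are positive and decreasing on $[0,1]$. Consequently
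\[
\frac{H(t)}{t}=\frac{(a_1^2-4tc_2)(a_0-tq)}{t}+4c_0-tq^2
\]
decreases on $(0,1]$, and so it is at least $H(1)>0$.
\end{proof}

The next lemma is the key step. It shows that the Routh--Hurwitz inequalities for $Q$ and $P$ control a quadratic form of the finite platoon, including its boundary term. If $\epsilon,\delta>0$ and $\Re s>-\gamma$, then \eqref{eq:gamma} gives $\Re F(s)>\Re B(s)>0$. On this half-plane we use principal square roots and set $r(s)=\sqrt{F(s)}\sqrt{B(s)}$.

\begin{lemma}\label{lem:form}
Let $\epsilon,\delta>0$ and $\Re s>-\min\{S_\infty,\gamma\}$. If $x,y,\nu$ are real, with $y\ge0$, $\nu\ge0$ and $x+y\le2$, then
\begin{equation}\label{eq:form}
Q(s)-x\,r(s)-y\,B(s)+\nu(k_0+b_0s)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=-\sigma+\jj\omega$. By conjugation we may take $\omega\ge0$. Use the notation \eqref{eq:shift} for this $\sigma$. Since $\sigma<S_\infty$, we have $a_0,a_1>0$, and \eqref{eq:RH} holds at $t=1$. Since $\sigma<\gamma$ and $\delta>0$,
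\begin{equation}\label{eq:order}
\sqrt{c_0}\ge B(-\sigma)>0,\qquad \sqrt{c_2}\ge b^b,\qquad k_0-b_0\sigma=\tfrac12(F+B)(-\sigma)>0 .
\end{equation}
Suppose that the left side of \eqref{eq:form} vanishes. If $\omega=0$, then $r=\sqrt{c_0}$ and $a_0\le(x+y)\sqrt{c_0}\le2\sqrt{c_0}$. This contradicts \eqref{eq:RH}.

Let $\omega>0$, and write $r=U+\jj\omega V$ with $U,V$ real. Comparing real and imaginary parts in $r^2=FB$ gives
\begin{equation}\label{eq:UV}
UV=c_1,\qquad U^2-c_0=\omega^2(V^2-c_2).
\end{equation}
The numbers $\sqrt F=f_1+\jj f_2$ and $\sqrt B=g_1+\jj g_2$ have arguments in $(0,\pi/4)$, so $U>0$. Also $2f_1f_2=b^f\omega$ and $2g_1g_2=b^b\omega$, so
\[
\omega V=f_1g_2+f_2g_1\ge2\sqrt{f_1f_2g_1g_2}=\omega\sqrt{c_2}.
\]
Thus $V\ge\sqrt{c_2}$, and \eqref{eq:UV} gives $U\ge\sqrt{c_0}$. Taking real and imaginary parts of the vanishing expression and using \eqref{eq:order}, we obtain
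\begin{align*}
a_0-\omega^2&=xU+yB(-\sigma)-\nu(k_0-b_0\sigma)\le(x+y)U\le2U,\\
a_1&=xV+yb^b-\nu b_0\le(x+y)V\le2V .
\end{align*}
The second line gives $q=4UV/a_1\ge2U$. The first line and \eqref{eq:RH} then give $0<a_0-q\le\omega^2$. Therefore
\[
H(1)=(a_1^2-4c_2)(a_0-q)+4c_0-q^2\le4(V^2-c_2)\omega^2+4c_0-4U^2=0,
\]
where the last equality is \eqref{eq:UV}. This contradicts \eqref{eq:RH}.
\end{proof}

The last lemma is an instance of the Beraha--Kahane--Weiss principle on zeros of recursively defined polynomials \cite{BKW}. We include a direct proof, using a normal-family argument of the kind found in \cite{Sokal}. Let $\mathcal Z_N$ be the set of roots of $\chi_N$.

\begin{lemma}\label{lem:limit}
For all $\epsilon,\delta\in(-1,1)$, the following hold as $N\to\infty$.
\begin{enumerate}
\item $\operatorname{dist}(s_0,\mathcal Z_N)\to0$ for every $s_0\in\Gamma$.
\item If $\epsilon>0$, every accumulation point of a sequence $s_N\in\mathcal Z_N$ lies in $\Gamma$.
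\item If $\epsilon<0$, then $\operatorname{dist}(0,\mathcal Z_N)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the determinant along its first row gives
\begin{equation}\label{eq:rec}
\chi_N=Q\chi_{N-1}-FB\chi_{N-2},\qquad \chi_0=1,\quad\chi_1=Q-B .
\end{equation}
The two roots of $\mu^2-Q\mu+FB$ have equal modulus exactly on $\Gamma$. Indeed, where $FB\ne0$, their ratio $\xi$ satisfies $Q^2/(FB)=2+\xi+1/\xi$, and this lies in $[0,4]$ exactly when $|\xi|=1$. Where $FB=0$, both conditions say that $Q=0$. The set $\Gamma$ has empty interior, because a nonconstant rational function cannot be real on an open set.

Off $\Gamma$, label the roots so that $|\mu_+|>|\mu_-|$. They are analytic there, and
\[
\chi_N=\frac{(\mu_+-B)\mu_+^N-(\mu_--B)\mu_-^N}{\mu_+-\mu_-}.
\]
Hence $\chi_N/\mu_+^N$ converges to $E=(\mu_+-B)/(\mu_+-\mu_-)$ locally uniformly off $\Gamma$. If $E(s)=0$, then $B=\mu_+\ne0$ and $0=B^2-QB+FB=-s^2B$, so $s=0$. At $s=0$ the two roots are $k^f$ and $k^b$. Thus $E$ has no zero if $\epsilon>0$, which proves part 2. If $\epsilon<0$, then $0\notin\Gamma$ is an isolated zero of $E$, and Hurwitz's theorem proves part 3.

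For part 1, let $s_0\in\Gamma$. If $(FB)(s_0)=0$, then $Q(s_0)=0$, and \eqref{eq:rec} gives $\chi_N(s_0)=0$ for all $N\ge2$. Otherwise, suppose that infinitely many $\chi_N$ have no root in some open disc $\Omega$ centered at $s_0$. Shrink $\Omega$ so that $FB\ne0$ on it. For these $N$, the functions $N^{-1}\log|\chi_N|$ are harmonic on $\Omega$, and they are uniformly bounded above by \eqref{eq:rec}. On the dense set $\Omega\setminus(\Gamma\cup\{0\})$ they converge to $G$, the logarithm of the larger modulus of the two roots. The function $G$ is continuous on $\Omega$. By Harnack's inequality a subsequence converges locally uniformly to a harmonic function, which must be $G$.

Now $G-\frac12\log|FB|$ is harmonic and nonnegative on $\Omega$, and it vanishes exactly on $\Gamma\cap\Omega$. Since it vanishes at $s_0$, it vanishes identically by the minimum principle. So $\Omega\subset\Gamma$, a contradiction.
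\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the bound in part 3. Let $\Re s>-\min\{S_\infty,\gamma\}$. The substitution $p_i=(\sqrt F/\sqrt B)^iv_i$ shows that $T(s)$ is similar to the matrix $\widehat T(s)$ that has the same diagonal and has $-r(s)$ in every position next to the diagonal. For a unit vector $v\in\mathbb C^N$,
\begin{equation}\label{eq:numrange}
v^*\widehat Tv=Q-xr-yB,\qquad x=2\Re\sum_{i<N}\bar v_iv_{i+1},\quad y=|v_N|^2 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:xy}
2-x-y=|v_1|^2+\sum_{i<N}|v_{i+1}-v_i|^2\ge0 .
\end{equation}
Lemma~\ref{lem:form} with $\nu=0$ gives $v^*\widehat Tv\ne0$. So $T(s)$ is nonsingular, and $S_N\ge\min\{S_\infty,\gamma\}$.

Lemma~\ref{lem:hurwitz} and part 1 of Lemma~\ref{lem:limit} give $\limsup S_N\le S_\infty$ for all $\epsilon,\delta$. If $\epsilon>0$, part 2 of Lemma~\ref{lem:limit} and the bound $|s|\le R_0$ give $\liminf S_N\ge S_\infty$. This proves the limit in part 2, and with it the last assertion of part 3.

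It remains to find the sign of $S_\infty$. Clearly $\mar(Q)>0$. At $\sigma=0$,
\[
a_1=2b_0,\quad a_0=2k_0,\quad c_2=b_0^2(1-\delta^2),\quad c_1=k_0b_0(1-\epsilon\delta),\quad c_0=k_0^2(1-\epsilon^2).
\]
Hence $q=2k_0(1-\epsilon\delta)$, and the three quantities in \eqref{eq:RH} at $t=1$ are $2k_0\epsilon\delta$, $4k_0^2\epsilon^2$ and
\[
H(1)=8k_0b_0^2\epsilon\delta^3+4k_0^2\epsilon\big(2\delta-\epsilon(1+\delta^2)\big)=4k_0^2\epsilon(1+\delta^2)(\epsilon_c-\epsilon).
\]
Since $\epsilon_c$ has the sign of $\delta$, it follows that for $\epsilon\ge0$ we have $S_\infty>0$ exactly when \eqref{eq:criterion} holds.

If \eqref{eq:criterion} holds, then $\delta>0$, and part 3 gives $\inf_NS_N>0$. If it fails and $\epsilon\ge0$, then $\limsup S_N\le S_\infty\le0$. If $\epsilon<0$, then $\limsup S_N\le0$ by part 3 of Lemma~\ref{lem:limit}. This proves part 1.

Finally, let $\epsilon>\max\{0,\epsilon_c\}$. Then $H(1)<0$ at $\sigma=0$, and by continuity also at some $\sigma<0$. Lemma~\ref{lem:hurwitz} gives $S_\infty\le\mar(P)\le\sigma<0$.
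\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
At $\epsilon=0$ we have $P=s^2(s^2+4b_0s+4k_0+4b_0^2\delta^2)$. So for small $\epsilon$, two roots of $P$ and both roots of $Q$ stay a fixed distance to the left of the imaginary axis. Also,
\[
\frac{P(\epsilon\zeta)}{4\epsilon^2}\longrightarrow(k_0+b_0^2\delta^2)\zeta^2+2k_0b_0\delta\zeta+k_0^2
\]
locally uniformly in $\zeta$. The limit has two nonreal roots with real part $-c$, where $c=k_0b_0\delta/(k_0+b_0^2\delta^2)$. By Hurwitz's theorem, the other two roots of $P$ have real part $-c\epsilon+o(\epsilon)$. Hence $S_\infty=c\epsilon+o(\epsilon)$. For $\epsilon<\delta$ we have $\gamma=k_0\epsilon/(b_0\delta)$, and $c<k_0/(b_0\delta)$. So $S_\infty\le\gamma$ for small $\epsilon$, and part 3 of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Heterogeneous gains}
We eliminate the vehicles one at a time from the rear, as in the transfer function recursion of \cite[Section~4.2]{HKA}. We then follow the classical method of value regions for continued fractions, and exhibit a set that all steps of the recursion preserve. This set is a disc at low frequencies and a half-plane at high frequencies.

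\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Put $d=\vartheta/4<1/4$, $\rho=1-4d$ and $\underline b=\min_ib_i^f$. Condition \eqref{eq:damping} says that $\alpha_i\le d^3\underline b$ for all $i$. Fix $s$ with $\Re s\ge-2d\min_i\alpha_i$. We must show that $\chi_N(s)\ne0$.

Since $\Re s>-\alpha_i/2$, we have $|s+\alpha_i|\ge|s|$ and $F_i=b_i^f(s+\alpha_i)\ne0$. We claim that
\begin{equation}\label{eq:ratio}
|B_i/F_i|\le\frac{\rho}{1-2d}\le1-2d\qquad(i<N).
\end{equation}
By \eqref{eq:bias}, $|\Im B_i|\le\rho|\Im F_i|$. If $\Re s\ge0$, then $|\Re B_i|\le\rho\,\Re F_i$. If $\Re s<0$, then $|\Re B_i|\le\rho k_i^f$ and $\Re F_i\ge(1-2d)k_i^f$. This proves the first inequality. The second is $1-4d\le(1-2d)^2$.

Define
\begin{equation}\label{eq:riccati}
Y_N=\frac{s^2}{F_N},\qquad Y_i=\frac{s^2}{F_i}+\frac{B_i}{F_i}\,\frac{Y_{i+1}}{1+Y_{i+1}}\quad(i<N).
\end{equation}
Gaussian elimination of \eqref{eq:T}, starting from the last row, has pivots $F_i(1+Y_i)$. It therefore suffices to show that no $Y_i$ equals $-1$.

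\emph{Case 1: $|s|\le d^2\underline b$.} Here $|s^2/F_i|\le|s|/b_i^f\le d^2$, so $|Y_N|\le d$. If $|Y_{i+1}|\le d$, then \eqref{eq:ratio} gives
\[
|Y_i|\le d^2+(1-2d)\frac{d}{1-d}\le d^2+d(1-d)=d .
\]
By induction, $|Y_i|\le d$ for all $i$.

\emph{Case 2: $|s|>d^2\underline b$.} Put $w_i=\alpha_i/(s+\alpha_i)$. Then $|w_i|\le\alpha_i/|s|\le d$ and $\Re w_i>0$. Hence
\begin{equation}\label{eq:source}
\Re\frac{s^2}{F_i}=\frac{\Re(s-\alpha_i+\alpha_iw_i)}{b_i^f}\ge-(1+2d)d^3\ge-d^2 .
\end{equation}
In particular, $\Re Y_N\ge-d$. Suppose that $\Re Y_{i+1}\ge-d$, and put $Z=Y_{i+1}/(1+Y_{i+1})$. Then $|Z|\le1$. The inequality $\Re\big(Z/(1-Z)\big)\ge-d$ rearranges to $(1-2d)\Re Z\ge(1-d)|Z|^2-d$. It follows that
\[
\Re Z-d|Z|\ge|Z|^2-d|Z|-\frac{d}{1-2d}\ge-\frac{d^2}{4}-\frac{d}{1-2d}.
\]
With $\beta_i=b_i^b/b_i^f\in(0,\rho]$, we have $B_i/F_i=\beta_i+(k_i^b/k_i^f-\beta_i)w_i$. Thus $|B_i/F_i-\beta_i|\le\rho d$, and
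\begin{align*}
\Re\Big(\frac{B_i}{F_i}Z\Big)&\ge\beta_i\Re Z-\rho d|Z|\ge\rho\min\{-d|Z|,\ \Re Z-d|Z|\}\\
&\ge-\rho\Big(\frac{d^2}{4}+\frac{d}{1-2d}\Big)\ge-\frac{d^2}{4}-d(1-2d)\ge-d+d^2 .
\end{align*}
Adding \eqref{eq:source} gives $\Re Y_i\ge-d$. By induction this holds for all $i$, which completes the proof of the lower bound.

For the last assertion, let $0<C<2$ and fix $\epsilon\in(0,1)$ with $C(1+\epsilon)/4<\epsilon$. Take the homogeneous platoon with this $\epsilon$ and with
\[
\delta=\frac{\vartheta}{2-\vartheta},\qquad b^f=1,\qquad k^f=\frac{\vartheta^3}{C}.
\]
Then $b^b=(1-\vartheta)b^f$, and \eqref{eq:bias} holds as soon as $\delta\le\epsilon$. Condition \eqref{eq:damping}, with $C$ in place of $64$, holds with equality. Since $b_0=1/(1+\delta)$ and $k_0=k^f/(1+\epsilon)$, formula \eqref{eq:ec} gives $\epsilon_c\to C(1+\epsilon)/4<\epsilon$ as $\vartheta\to0$. For each sufficiently small $\vartheta$, Theorem~\ref{thm:main} shows that this platoon is unstable for large $N$.
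\end{proof}

\subsection{Examples for the 1-D platoon}\label{sec:examples}
Take $k_0=1$, $b_0=0.5$ and $\epsilon=0.1$, as in the numerical study of \cite{HB12}. With $\delta=0.1$, Remark~\ref{rem:compare} gives $\inf_NS_N\approx0.0025$. With $\delta=0.8$ we have $\gamma=0.25$, $\mar(Q)=0.5$ and
\begin{align*}
P&=s^4+2s^3+4.64s^2+0.32s+0.04\\
&\approx(s^2+0.0673s+0.0089)(s^2+1.9327s+4.5011).
\end{align*}
So $\inf_NS_N\approx0.034$, about thirteen times larger, with the same position gains and the same sum of velocity gains. With $\delta=0.04$ we have $\epsilon_c<0.08$, and long platoons are unstable.

The next example shows that the condition on adjacent vehicles cannot be dropped from Theorem~\ref{thm:slow}. Let $N=2$, $h_1=(9,1,3,1)$ and $h_2=(4,1,4\lambda,\lambda)$ with $\lambda>0$. Both vectors satisfy \eqref{eq:criterion}: the first has $\epsilon=0.8$ and $\epsilon_c=0.96$, and the second has $\epsilon=\delta=0.6$. As $\lambda\to0$,
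\[
\chi_2=(s^2+F_1)(s^2+F_2)+s^2B_1\longrightarrow s^4+4s^3+14s^2+12s+36 .
\]
Since $4\cdot14\cdot12<12^2+4^2\cdot36$, the limit strictly violates the Routh--Hurwitz inequality and has a root with positive real part. The platoon is therefore unstable for small $\lambda$.

\section{Stability margin of $D$-dimensional lattice formations}\label{sec:lattice}
Place the vehicles at the nodes of an $N_1\times\dots\times N_D$ lattice. As in \cite{HB12}, the coordinates of the position are controlled independently, and the reference vehicles occupy one face, perpendicular to the first axis. Along this axis the gains are \eqref{eq:gains}. Along the other axes they are $k_0,b_0$ in both directions. In addition, we allow each vehicle its own mass.

The formation consists of $N_1$ layers. Let $\mathcal L$ be the Laplacian of one layer, which is symmetric and positive semidefinite, and let $M$ be the diagonal matrix of masses. The closed-loop eigenvalues are the points $s$ at which
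\begin{equation}\label{eq:lattice}
s^2M+\big(T(s)-s^2I\big)\otimes I+(k_0+b_0s)\,I\otimes\mathcal L
\end{equation}
is singular, where $T$ is the homogeneous matrix \eqref{eq:T} of size $N_1$. Let $S$ be the resulting margin. Let $S_\infty(m)$ and $\epsilon_c(m)$ be given by \eqref{eq:ec} with $k_0/m$ and $b_0/m$ in place of $k_0$ and $b_0$. In particular,
\[
\epsilon_c(m)=\frac{2\delta}{1+\delta^2}\Big(1+\frac{b_0^2\delta^2}{mk_0}\Big).
\]

\begin{corollary}\label{cor:lattice}
Let $\epsilon,\delta\in(0,1)$ and $0<m_-\le m_+$. For every $D$, all side lengths, and all masses in $[m_-,m_+]$,
\begin{equation}\label{eq:latticebound}
S\ge\min\Big\{\gamma,\ \min_{m_-\le m\le m_+}S_\infty(m)\Big\}.
\end{equation}
The right side is positive if $\epsilon<\epsilon_c(m_+)$. Conversely, let all masses equal $m_+$. Then $\limsup_{N_1\to\infty}S\le0$ if $\epsilon\ge\epsilon_c(m_+)$, and the formation is unstable for all large $N_1$ if $\epsilon>\epsilon_c(m_+)$.
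\end{corollary}

\begin{remark}
For unit masses and $\delta=\epsilon$, \eqref{eq:latticebound} implies the relative velocity bound of \cite[Corollary~1]{HB12}. In general, the threshold is the same in every dimension and is set by the largest admissible mass.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Suppose that \eqref{eq:lattice} is singular at a point $s$ for which $-\Re s$ is smaller than the right side of \eqref{eq:latticebound}. Scale layer $i$ by $(\sqrt F/\sqrt B)^i$. This diagonal similarity leaves $M$ and $I\otimes\mathcal L$ unchanged and replaces $T$ by $\widehat T$. Let $v$ be a unit null vector of the scaled matrix. Then
\[
ms^2+F+B-xr-yB+\nu(k_0+b_0s)=0,
\]
where $m=v^*Mv\in[m_-,m_+]$ and $\nu=v^*(I\otimes\mathcal L)v\ge0$. Here $x$ and $y$ are as in \eqref{eq:numrange}, with $v_i$ now the vector of layer $i$ and products read as inner products. Identity \eqref{eq:xy} still holds, so $x+y\le2$. Dividing by $m$ contradicts Lemma~\ref{lem:form} for the gains $k_0/m$, $b_0/m$, which have the same $\gamma$. This proves \eqref{eq:latticebound}.

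The function $\epsilon_c(m)$ is decreasing. So if $\epsilon<\epsilon_c(m_+)$, the continuous function $S_\infty(m)$ is positive on $[m_-,m_+]$, by Theorem~\ref{thm:main}. Conversely, let all masses equal $m_+$. Applying \eqref{eq:lattice} to vectors that are constant on each layer shows that the spectrum contains that of the platoon with $N_1$ vehicles and nominal gains $k_0/m_+$, $b_0/m_+$. The margin of that platoon tends to $S_\infty(m_+)$. By the proof of Theorem~\ref{thm:main}, this limit is nonpositive if $\epsilon\ge\epsilon_c(m_+)$ and negative if $\epsilon>\epsilon_c(m_+)$.
\end{proof}

\section{Summary}\label{sec:summary}
A size-independent stability margin does not require equal asymmetry in position and velocity. For homogeneous double-integrator platoons with positive gains, it exists exactly when $0<\epsilon<\epsilon_c$, and for $\epsilon>0$ the margin converges to $S_\infty$. The threshold carries over to lattices with positive asymmetry along one axis and bounded masses. It remains sufficient for gains that vary slowly in a compact part of the admissible region. For arbitrarily varying gains, a front bias $\vartheta$ together with the damping condition \eqref{eq:damping} suffices, and the order $\vartheta^{-3}$ of that condition is optimal. We have not determined the best constant in \eqref{eq:damping}, which lies between $2$ and $64$, or the exact value of $\inf_NS_N$ when $S_\infty>\gamma$.

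\begin{thebibliography}{99}
\bibitem{BMH} P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~9, pp.~2100--2113, 2009.

\bibitem{HB10} H.~Hao and P.~Barooah, ``Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin,'' in \emph{IEEE Conf. Decision and Control}, 2010. Numbering refers to the extended version, arXiv:1011.0791.

\bibitem{HB12} H.~Hao and P.~Barooah, ``On achieving size-independent stability margin of vehicular lattice formations with distributed control,'' \emph{IEEE Trans. Automatic Control}, vol.~57, no.~10, pp.~2688--2694, 2012. arXiv:1108.1844.

\bibitem{TVS} F.~M. Tangerman, J.~J.~P. Veerman, and B.~D. Sto\v{s}i\'c, ``Asymmetric decentralized flocks,'' \emph{IEEE Trans. Automatic Control}, vol.~57, no.~11, pp.~2844--2853, 2012.

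\bibitem{HMHS15} I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' \emph{IEEE Trans. Automatic Control}, vol.~60, 2015. arXiv:1409.4605.

\bibitem{HMHS17} I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~4, pp.~2034--2040, 2017.

\bibitem{Zheng} Y.~Zheng, S.~E. Li, K.~Li, and L.-Y. Wang, ``Stability margin improvement of vehicular platoon considering undirected topology and asymmetric control,'' \emph{IEEE Trans. Control Systems Technology}, vol.~24, no.~4, pp.~1253--1265, 2016.

\bibitem{CHV} C.~E. Cantos, D.~K. Hammond, and J.~J.~P. Veerman, ``Transients in the synchronization of asymmetrically coupled oscillator arrays,'' \emph{European Physical Journal Special Topics}, vol.~225, 2016.

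\bibitem{HMV} I.~Herman, D.~Martinec, and J.~J.~P. Veerman, ``Transients of platoons with asymmetric and different Laplacians,'' arXiv:1504.06075, 2015.

\bibitem{LV} R.~Lyons and J.~J.~P. Veerman, ``Linear nearest neighbor flocks with all distinct agents,'' arXiv:2102.09020, 2021.

\bibitem{HKA} I.~Herman, S.~Knorn, and A.~Ahl\'en, ``Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling,'' \emph{Automatica}, vol.~82, pp.~13--20, 2017. Numbering refers to arXiv:1604.00868.

\bibitem{BKW} S.~Beraha, J.~Kahane, and N.~J. Weiss, ``Limits of zeroes of recursively defined polynomials,'' \emph{Proc. National Academy of Sciences USA}, vol.~72, p.~4209, 1975.

\bibitem{Sokal} A.~D. Sokal, ``Chromatic roots are dense in the whole complex plane,'' \emph{Combinatorics, Probability and Computing}, vol.~13, pp.~221--261, 2004.

\bibitem{CT} J.~M. Combes and L.~Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Communications in Mathematical Physics}, vol.~34, pp.~251--270, 1973.
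\end{thebibliography}

\appendix
We localize an eigenvector with an exponential weight, in the manner of Combes and Thomas \cite{CT}, and compare with a homogeneous platoon.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $R_0$ bound the eigenvalues of all platoons with gains in $\mathcal K$, and put $\Omega=\{s:|s|\le R_0,\ \Re s\ge-\sigma_0\}$. We must exclude eigenvalues in $\Omega$. On the compact set $\mathcal K\times\Omega$, the real parts of $F$ and $B$ are bounded below by a positive constant. So $\sqrt F$ and $\sqrt B$ are bounded and Lipschitz in the gains, uniformly in $s\in\Omega$.

Let $\widehat T^h(s)$ be the symmetrized matrix of the homogeneous platoon with gain vector $h\in\mathcal K$. The pair $(x,y)$ in \eqref{eq:numrange} lies in the compact set defined by $|x|\le2$, $0\le y\le1$ and $x+y\le2$. By Lemma~\ref{lem:form} and compactness, $|Q-xr-yB|\ge\kappa$ for all such $(x,y)$, all $h\in\mathcal K$ and all $s\in\Omega$, with a constant $\kappa>0$. The Cauchy--Schwarz inequality then gives
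\begin{equation}\label{eq:coercive}
\|\widehat T^h(s)w\|\ge\kappa\|w\|\qquad\text{for all $N$ and all }w\in\mathbb C^N .
\end{equation}

For the heterogeneous platoon, obtain $\widehat T(s)$ from \eqref{eq:T} by replacing both $T_{i,i+1}$ and $T_{i+1,i}$ with $-\sqrt{B_i}\sqrt{F_{i+1}}$. This keeps their product, and hence the determinant. Suppose that $\widehat T(s)v=0$ with $s\in\Omega$ and $v\ne0$. Normalize $v$ so that $\max_i|v_i|=|v_n|=1$ for some index $n$. For $0<\tau\le1$ put $w_i=e^{-\tau|i-n|}v_i$, so that $\|w\|\ge1$. Since $\widehat Tv=0$,
\[
(\widehat Tw)_i=\sum_{l:\,|l-i|=1}\widehat T_{il}\big(1-e^{\tau(|l-n|-|i-n|)}\big)w_l .
\]
Hence $\|\widehat Tw\|\le C_1\tau\|w\|$. Here and below, $C_1$ and $C_2$ depend only on $\mathcal K$ and $\sigma_0$.

Next, $\|h_i-h_n\|\le\eta|i-n|$. So row $i$ of $\widehat T-\widehat T^{h_n}$ has at most three nonzero entries, each of modulus at most $C_2\eta(1+|i-n|)$. Since $|w_l|\le e^{-\tau|l-n|}$,
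\[
\|(\widehat T-\widehat T^{h_n})w\|\le C(\tau)\eta,\qquad
C(\tau)=3eC_2\Big(\sum_{l\in\mathbb Z}(1+|l|)^2e^{-2\tau|l|}\Big)^{1/2}.
\]
Combining the two estimates with \eqref{eq:coercive} and $\|w\|\ge1$ gives $\kappa\le C_1\tau+C(\tau)\eta$. Choose $\tau$ with $C_1\tau<\kappa/2$, and then $\eta$ with $C(\tau)\eta<\kappa/2$. Neither choice depends on $N$, and we reach a contradiction. So $\Omega$ contains no eigenvalue, and $S_N>\sigma_0$.
\end{proof}

\end{document}
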